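# One Seed, All Step Sizes: Switching of the Escape Direction Near Critical Points in SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Gradient Descent (SGD) started at a local maximum leaves it to the left or to the right. We fix the noise sequence and ask how this direction depends on the step size $\varepsilon$. We treat smooth maxima of any finite order of flatness, and noise of finite or infinite variance under mild tail conditions. Almost surely, the direction alternates along a sequence of step sizes tending to zero. These switching points match, one to one, the zeros of a stationary process in the variable $\ln(1/\varepsilon)$, and the number of them above $\varepsilon$ is asymptotic to $\kappa\ln(1/\varepsilon)$. In the finite-variance case $\kappa$ depends only on the order of the maximum. It equals $1/(2\pi)$ for a nondegenerate maximum, is larger for flat maxima, and has supremum $1/2$. The rate $1/(2\pi)$ also holds at nondegenerate saddles of index one in any dimension.

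## 1 Introduction

The step size of SGD is often tuned by repeating a run with the random seed held fixed. All runs then see the same noise, and one might expect them to select the same minimum once the step size is small. We show that this fails for runs started at a smooth local maximum, and we determine how often it fails.

For a loss function $f$ and i.i.d. centered random variables $\xi_k$, let
$$x_k^\varepsilon=x_{k-1}^\varepsilon-\varepsilon f'(x_{k-1}^\varepsilon)+\varepsilon\xi_k,\qquad k\in\mathbb N.\tag{1}$$
Dudukalov et al. (2025) studied this family as $\varepsilon\downarrow0$. Inside a basin they use one noise sequence for all $\varepsilon$ and prove almost sure convergence to the minimum. Near a smooth maximum they find the scales on which the iterates stick. At a V-shaped maximum they compute the limiting probabilities of the two exit directions. Since their runs share one noise sequence, the exit direction is a random function $\sigma(\varepsilon)$ of the step size. This suggests a question that they do not consider:

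*For a fixed realization of the noise, at which step sizes does the exit direction change?*

At a V-shaped maximum, $\sigma(\varepsilon)$ is constant for small $\varepsilon$. At a smooth maximum we prove that it changes infinitely often, at isolated points that have a deterministic density $\kappa$ on the logarithmic scale. For a nondegenerate maximum and noise with slightly more than two moments, the $i$-th switching point satisfies
$$\varepsilon_i^{1/i}\to e^{-2\pi}\quad\text{almost surely},$$
whatever the loss function and the noise law. Flat maxima give larger rates, which come from non-Gaussian processes even when the noise is Gaussian.

For an exactly quadratic $f$, the recursion is linear and the question is close to the classical problem of counting real zeros of a random power series. In general there is no such series, and two difficulties appear. First, the limit object is the separatrix of a nonlinear stochastic equation, and we need to control its zeros as a function of a parameter. Second, near a switching point the iterates can stay at the maximum far beyond the time range of the scaling limit, so one switch of the limit could split into many switches of SGD. We exclude this with an invariant region for the derivative of the iterates in $\varepsilon$.

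Section 2 states the results, Section 3 discusses earlier work, and Section 4 concludes. All proofs are in the appendices.

## 2 Main Results

### 2.1 Switching Near a Smooth Maximum

We place the maximum at zero and assume the following.

**[F]** The integer $K\ge1$ is odd, $f$ is $C^{K+2}$ in a neighborhood of $[-\delta,\delta]$, $f''<0$ on $[-\delta,\delta]\setminus\{0\}$, and $f'(x)=-ax^K+O(x^{K+1})$ with $a>0$.

Fix $y_0\in\mathbb R$ and start (1) at $x_0^\varepsilon=\varepsilon y_0$. Put
$$N^\varepsilon=\inf\{k:|x_k^\varepsilon|>\delta\},\qquad \sigma(\varepsilon)=\operatorname{sgn}x^\varepsilon_{N^\varepsilon},$$
with $\sigma(\varepsilon)=0$ if $N^\varepsilon=\infty$. The noise satisfies one of two conditions, for some $\gamma_1\in(0,1)$.

**[A₁] (Infinite second moment.)** $\mathbb P(\pm\xi_1>u)=c_\pm u^{-\alpha}+O(u^{-\alpha-\gamma_1})$ as $u\to\infty$, where $\alpha\in(1,2)$ and $c_\pm>0$.

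**[A₂] (Finite second moment.)** $0<\mathbb E|\xi_1|^{2+\gamma_1}<\infty$. In this case we set $\alpha=2$.

No density is required. Under [A₁], let $L$ be the centered $\alpha$-stable Lévy process with Lévy density $\alpha c_\pm|z|^{-1-\alpha}$ on $\pm z>0$. Under [A₂], let $L$ be Brownian motion with variance $\mathbb E\xi_1^2$. For every $\lambda>0$, the equation
$$Y_t=Y_0+\lambda\int_0^tY_r^K\,dr+L_t\tag{2}$$
has exactly one solution $Y^\lambda$ on $[0,\infty)$ of at most polynomial growth (Appendix A.2). We call it the *separatrix*. Its initial value depends on the whole path of $L$. Define
$$\chi=\frac K{K-1+\alpha},\qquad G(s)=e^{-\chi s}\,Y_0^{\lambda}\Big|_{\lambda=e^{-Ks}},\qquad s\in\mathbb R.$$

**Theorem 2.1.** *Assume [F] and either [A₁] or [A₂].*

1. *The process $G$ is stationary, ergodic and $C^1$, and its zeros are simple. The rate $\kappa=\mathbb E\,\#\{s\in(0,1]:G(s)=0\}$ is positive and finite. It depends only on $K$, $\alpha$ and, under [A₁], the ratio $c_+/c_-$.*
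2. *Almost surely there is a sequence $\varepsilon_1>\varepsilon_2>\dots\to0$ such that $\sigma(\varepsilon)=(-1)^i$ for every $\varepsilon\in(\varepsilon_{i+1},\varepsilon_i)$.*
3. *There are $\gamma>0$ and a coupling of $(\xi_k)$ with $L$ such that, almost surely,*
$$\varepsilon_i=a^{-1/K}e^{-s_i}\big(1+O(\varepsilon_i^\gamma)\big),$$
*where $s_1<s_2<\dots$ are all the zeros of $G$ beyond some random point.*
4. *Almost surely,*
$$\lim_{\varepsilon\downarrow0}\frac{\#\{i:\varepsilon_i\ge\varepsilon\}}{\ln(1/\varepsilon)}=\kappa.$$

**Remark 2.2.**

1. If $f$ is V-shaped on $[-\delta,\delta]$ and $x_0^\varepsilon=0$, then until the exit $x_k^\varepsilon/\varepsilon$ is the runaway random walk of Dudukalov et al. (2025, Section 2.3). That walk does not depend on $\varepsilon$ and tends to $+\infty$ or $-\infty$. Hence $\sigma(\varepsilon)$ converges almost surely at a sharp maximum, while under [F] it almost surely diverges.
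2. Our noise conditions are slightly stronger than theirs, which are regular variation and finite variance. The extra margin gives the polynomial rate in Lemma A.1. We do not prove the theorem without it.

### 2.2 The Switching Rate

Under [A₂] the rate depends only on $K$, and we write it as $\kappa_K$. Let $W$ be a standard Brownian motion and, under $\mathbb P_y$, let
$$dX_t=-X_t^K\,dt+dW_t,\qquad X_0=y.$$
With $\nu=1/(K+1)$, the invariant density of $X$ is
$$p(y)=\frac{(2\nu)^\nu}{2\Gamma(1+\nu)}\exp\big(-2\nu y^{K+1}\big).$$

**Theorem 2.3.** *For every odd $K$,*
$$\kappa_K=\frac K{K+1}\,p(0)\;\mathbb E_0\left|\int_0^\infty\exp\Big(-K\int_0^tX_r^{K-1}dr\Big)dW_t\right|.\tag{3}$$
*In particular $\kappa_1=1/(2\pi)$. Moreover,*
$$\frac K{2(K+1)}\cdot\frac{(\nu/e)^\nu}{\Gamma(1+\nu)}\le\kappa_K\le\frac K{2(K+1)}.\tag{4}$$
*Consequently $1/(2\pi)<\kappa_K<1/2$ for $K\ge3$, and $\kappa_K\to1/2$ as $K\to\infty$.*

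| $K$ | 1 | 3 | 5 | 9 |
|---|---|---|---|---|
| $\kappa_K$ | $0.159\ldots$ | $[0.227,\,0.375]$ | $[0.282,\,0.417]$ | $[0.339,\,0.450]$ |

*Table 1: The exact rate for $K=1$, and the bounds (4) for some flat maxima.*

**Corollary 2.4.** *Assume [F] with $K=1$, and [A₂]. Then $\varepsilon_i^{1/i}\to e^{-2\pi}$ almost surely, and for $r>1$,*
$$\lim_{\varepsilon\downarrow0}\mathbb P\big(\sigma(\varepsilon)\ne\sigma(r\varepsilon)\big)=\frac1\pi\arccos\frac{2\sqrt r}{1+r}.$$
*The limit $\lim_{\varepsilon\downarrow0}\mathbb P(\sigma\text{ is constant on }[\varepsilon,r\varepsilon])$ also exists. As $r\to\infty$ it is asymptotic to $C_*r^{-3/16}$, with an absolute constant $C_*>0$.*

For example, doubling a small step size changes the direction with probability about $0.108$.

### 2.3 Switching Near a Saddle

Write $x=(x^\parallel,x^\perp)\in\mathbb R\times\mathbb R^{d-1}$ and $\|x\|=\max(|x^\parallel|,|x^\perp|)$, where $|\cdot|$ is the Euclidean norm. Let $f$ be $C^3$ near zero, with $\nabla f(0)=0$ and
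$$-\nabla^2f(0)=H=\operatorname{diag}(a,-Q),$$
where $a>0$ and $Q$ is positive definite. Run (1) with $\nabla f$ in place of $f'$, starting from $x_0^\varepsilon=0$.

Let $N^\varepsilon$ be the first $k$ with $\|x_k^\varepsilon\|>\delta$. Put $\sigma(\varepsilon)=\pm1$ if the exit point satisfies $\pm x^\parallel>\delta$. In all other cases, including a sideways exit, put $\sigma(\varepsilon)=0$.

**Theorem 2.5.** *Let $\xi_k\in\mathbb R^d$ be i.i.d. and centered, with $\mathbb E\|\xi_1\|^{2+\gamma_1}<\infty$ and $\mathbb P(\xi_1^\parallel\neq0)>0$. There is $\gamma>0$ such that, for every sufficiently small $\delta$, the following holds almost surely. There are $\varepsilon_1>\varepsilon_2>\dots$ with*
$$\varepsilon_i^{1/i}\to e^{-2\pi},\qquad\sigma(\varepsilon)\in\{(-1)^i,0\}\quad\text{on }(\varepsilon_{i+1},\varepsilon_i).$$
*Below $\varepsilon_1$, the value $0$ occurs only within disjoint closed intervals around the points $\varepsilon_i$, of lengths $O(\varepsilon_i^{1+\gamma})$.*

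## 3 Related work and discussion

**Dynamics near critical points.** The space and time scales in our proof are the sticking scales of Dudukalov et al. (2025, Section 2.2). That section also solves the quadratic case explicitly. For inflection points it gives a heuristic derivation, suggested by a referee, of a limit equation of the type (2). Scaling limits at flat minima are studied by Zhang, Mao and Mukherjee (2026).

**Exit direction under small noise.** The law of the exit direction is well understood. See Bakhtin (2008) for linearly unstable equilibria, Bafico and Baldi (1982) for Peano points, and Bass and Burdzy (1999) for bifurcation under power-law drifts. Pavlyukevich and Pilipenko (2020) treat Lévy noise. Pilipenko and Proske (2016) use self-similarity to remove the small parameter, as we do. These results describe the law of the outcome at one parameter value, or its limit. We know of no earlier description of the outcome at all parameter values for one noise path.

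**Real zeros of random series.** For $f(x)=-x^2/2$ and $x_0^\varepsilon=0$, the eventual sign of the iterates is that of $\sum_k\xi_k(1+\varepsilon)^{-k}$. The constant $1/(2\pi)$ is therefore the one that goes back to Kac (1943). Flasche and Kabluchko (2017) obtained it for the expected number of zeros of such series, and Do (2024) proved a strong law for the zeros of Kac polynomials in $[0,1]$. Logan and Shepp (1968) treated stable coefficients. For $K=1$ and $\alpha=2$, our $G$ is the Gaussian process of Dembo et al. (2002). Its exponent $3/16$ is due to Poplavskyi and Schehr (2018) and to FitzGerald, Tribe and Zaboronski (2022), and Corollary 2.4 imports it. All these works concern linear functionals of the noise. What is new here is the exact matching of switches for nonlinear losses and saddles, together with the limit processes and rates for $K\ge3$.

**Sensitivity to the step size.** Fractal dependence of training outcomes on hyperparameters or initialization appears at large step sizes (Sohl-Dickstein, 2024; Liang and Montúfar, 2025). In our setting the sensitivity persists at arbitrarily small step sizes, but the switching set is discrete. A related logarithmic law for sign changes across scales holds for Sinai's diffusion (Cheliotis, 2005).

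**Methods.** We use several standard devices: Ważewski's shooting argument, a resolvent estimate of Krylov type, Bulinskaya's argument against multiple zeros, the Kac–Rice method, and invariant cones.

## 4 Conclusion

With the seed fixed, the side on which SGD leaves a smooth maximum never settles as the step size decreases. The changes follow the zeros of a stationary process. In the finite-variance case their rate lies in $[1/(2\pi),1/2)$, and both endpoints are sharp. We have not found a closed form for (3) when $K\ge3$.

## References

- Bafico, R. and Baldi, P. (1982). Small random perturbations of Peano phenomena. *Stochastics* 6.
- Bakhtin, Y. (2008). Exit asymptotics for small diffusion about an unstable equilibrium. *Stochastic Process. Appl.* 118.
- Bass, R. F. and Burdzy, K. (1999). Stochastic bifurcation models. *Ann. Probab.* 27.
- Cheliotis, D. (2005). Diffusion in random environment and the renewal theorem. *Ann. Probab.* 33.
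- Dembo, A., Poonen, B., Shao, Q.-M. and Zeitouni, O. (2002). Random polynomials having few or no real zeros. *J. Amer. Math. Soc.* 15.
- Do, Y. Q. (2024). A strong law of large numbers for real roots of random polynomials. arXiv:2403.06353.
- Dudukalov, D., Logachov, A., Lotov, V., Prasolov, T., Prokopenko, E. and Tarasenko, A. (2025). Convergence, sticking and escape: stochastic dynamics near critical points in SGD. arXiv:2505.18535.
- FitzGerald, W., Tribe, R. and Zaboronski, O. (2022). Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems. *Ann. Probab.* 50; arXiv:2107.14504.
- Flasche, H. and Kabluchko, Z. (2017). Expected number of real zeros of random Taylor series. arXiv:1709.02937.
- Kac, M. (1943). On the average number of real roots of a random algebraic equation. *Bull. Amer. Math. Soc.* 49.
- Liang, S. and Montúfar, G. (2025). Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351.
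- Logan, B. F. and Shepp, L. A. (1968). Real zeros of random polynomials II. *Proc. London Math. Soc.* 18.
- Major, P. (1976). The approximation of partial sums of independent RV's. *Z. Wahrsch. Verw. Gebiete* 35.
- Pavlyukevich, I. and Pilipenko, A. (2020). Generalized selection problem with Lévy noise. arXiv:2004.05421.
- Pilipenko, A. and Proske, F. N. (2016). On perturbations of an ODE with non-Lipschitz coefficients by a small self-similar noise. arXiv:1611.02840.
- Poplavskyi, M. and Schehr, G. (2018). Exact persistence exponent for the 2D-diffusion equation and related Kac polynomials. *Phys. Rev. Lett.* 121.
- Sohl-Dickstein, J. (2024). The boundary of neural network trainability is fractal. arXiv:2402.06184.
- Zhang, J., Mao, C. and Mukherjee, D. (2026). Scaling limits of constant-stepsize SGD at flat minima. arXiv:2607.16384.
- Zolotarev, V. M. (1986). *One-dimensional Stable Distributions.* American Mathematical Society.

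## A Technical Results and Proofs

This appendix studies the limit process and proves Theorem 2.1(1). Appendices B, C and D correspond to Sections 2.1, 2.2 and 2.3. The positive constants $c,C$ may change from line to line.

### A.1 Coupling of the Noise

**Lemma A.1.** *Let $S_n=\xi_1+\dots+\xi_n$. For some $\gamma_0\in(0,1/\alpha)$ there is a coupling with $S_n-L_n=o(n^{1/\alpha-\gamma_0})$ almost surely.*

*Proof.* Under [A₂], the strong approximation theorem of Major (1976) gives a coupling with error $o(n^{1/(2+\gamma_1)})$ almost surely.

Under [A₁], use the expansion $\mathbb P(\pm L_1>u)=c_\pm u^{-\alpha}+O(u^{-2\alpha})$ (Zolotarev, 1986, Section 2.5). As $v\downarrow0$, the upper and lower $v$-quantiles of both $\xi_1$ and $L_1$ equal
$$\pm(c_\pm/v)^{1/\alpha}+O\big(v^{-(1-\gamma_1)/\alpha}\big).$$
Couple $\xi_k$ with $L_k-L_{k-1}$ by quantiles. The differences are i.i.d., centered, and have a finite moment of some order $r\in(\alpha,2)$. By the Marcinkiewicz–Zygmund law, their sums are $o(n^{1/r})$. ∎

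### A.2 The Separatrix

For odd $K$ and $x\ne y$,
$$\frac{x^K-y^K}{x-y}\ge\frac{x^{K-1}+y^{K-1}}2.\tag{5}$$
Indeed, twice the difference of the two sides is $(x+y)(x^{K-1}-y^{K-1})/(x-y)\ge0$.

Let $\Lambda=[1,e^K]$ and $R_1=1\vee\sup_{t\geq 0}|L_t|/(1+t)$. By scaling and Doob's inequality on dyadic intervals, $R_1$ has finite moments of all orders below $\alpha$. If $\alpha=2$, it has finite moments of all orders.

**Lemma A.2.** *Almost surely, for all $\lambda\in\Lambda$, equation (2) has a unique global solution $Y^\lambda$ of at most polynomial growth. There is a random $R_2\ge1$ with an exponential tail such that, for all $\lambda\in\Lambda$,*
$$|Y_t^\lambda|\le4R_1(1+t)\quad(t\ge0),\qquad\int_{r/4}^r(Y_t^\lambda)^{K-1}dt\ge cr\quad(r\ge R_2).\tag{6}$$

*Proof.* The function $v=Y-L$ solves $v'=\lambda(v+L)^K$. If $v_t\ge R_1(3+t)$, then $v'_t\ge2R_1$. So a solution that gets above the line $R_1(3+t)$ stays above it, and likewise below $-R_1(3+t)$. The initial values leading to these two outcomes form disjoint nonempty open sets. Some initial value belongs to neither, and its solution obeys the first bound in (6).

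By (5), the positive difference $D$ of two solutions satisfies $D'\ge(D/2)^{K-1}D$. It therefore grows at least exponentially, which gives uniqueness.

Let $\Phi_i$ be the smaller of $1$ and the infimum of $\int_i^{i+1}Y^{K-1}$ over all $\lambda\in\Lambda$ and all solutions on $[i,i+1]$. The $\Phi_i$ are i.i.d. We claim that $\Phi_0>0$ almost surely. This is clear for $K=1$.

For $K\ge3$, suppose that solutions $Y^{[n]}$ satisfy $\int_0^1(Y^{[n]})^{K-1}\to0$. If $|Y^{[n]}_t|>1+2\sup_{[0,1]}|L|$ for some $t\le1/2$, then $|Y^{[n]}|\ge1$ on $[t,1]$, because the drift points outward. Hence the $Y^{[n]}$ are eventually uniformly bounded on $[0,1/2]$, and $\int_0^{1/2}|Y^{[n]}|^K\to0$. By (2), $Y_0^{[n]}+L_t\to0$ in measure on $[0,1/2]$. Then $L$ is almost everywhere constant there, which has probability zero. This proves the claim.

Hoeffding's inequality now gives $\mathbb P(\sum_{i=n}^{2n-1}\Phi_i<cn)\le e^{-cn}$. A union bound, with $n=\lfloor r/2\rfloor$, gives the second bound in (6). ∎

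Splitting the integral at $r=R_2\vee4t$, we obtain for $m\ge0$
$$\int_t^\infty(1+r)^m\exp\Big(-\frac12\int_t^r(Y^\lambda)^{K-1}\Big)dr\le C_m\big(R_2(1+t)\big)^{m+1}.\tag{7}$$

The process $L^{(s)}_t=e^{-\chi s}L_{te^{\alpha\chi s}}$ has the law of $L$. Showing the driving path in brackets, a change of variables in (2) gives
$$Y_t^\lambda[L^{(s)}]=e^{-\chi s}\,Y^{\lambda e^{-Ks}}_{te^{\alpha\chi s}}[L].\tag{8}$$
Taking integer $s$ extends existence and uniqueness to all $\lambda>0$. Also $G(s+u)[L]=G(u)[L^{(s)}]$, so $G$ is stationary.

For fixed $t,T>0$ and large $s$, the variable $L^{(s)}_t-e^{-\chi s}L_T$ depends only on the increments of $L$ after time $T$, and the correction $e^{-\chi s}L_T$ tends to zero. So the scaling flow is mixing, and $G$ is ergodic, also under the unit shift.

Write $Y^{(s)}=Y^1[L^{(s)}]$, so that $G(s)=Y_0^{(s)}$, and put
$$A^{(s)}_t=K\int_0^t(Y_r^{(s)})^{K-1}dr,\qquad M(s)=K\int_0^\infty(Y_t^{(s)})^Ke^{-A_t^{(s)}}dt.$$

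**Lemma A.3.** *For each $t$, the map $\lambda\mapsto Y_t^\lambda$ is continuous. The process $G$ is $C^1$, with $G'=M-\chi G$. On $[-1,0]$, the Lipschitz constant of $G'$ is at most $B=C(R_1R_2)^C$.*

*Proof.* For $\lambda,\mu\in\Lambda$, the difference $D=Y^\mu-Y^\lambda$ satisfies
$$D'=\mu UD+(\mu-\lambda)(Y^\lambda)^K,\qquad U=\sum_{i=0}^{K-1}(Y^\mu)^i(Y^\lambda)^{K-1-i}\ge\tfrac12(Y^\lambda)^{K-1}.$$
By (6) the boundary term at infinity vanishes, so
$$D_t=-(\mu-\lambda)\int_t^\infty(Y_r^\lambda)^K\exp\Big(-\mu\int_t^rU\Big)dr.$$
By (7), $|D_t|\le C|\mu-\lambda|(R_1R_2(1+t))^C$. Dominated convergence then gives
$$\partial_\lambda Y_0^\lambda=-\int_0^\infty(Y_r^\lambda)^K\exp\Big(-\lambda K\int_0^r(Y^\lambda)^{K-1}\Big)dr.$$
This function of $\lambda$ is bounded and Lipschitz on $\Lambda$, with constants $C(R_1R_2)^C$. To see this, use the bound on $D$, the inequality $|e^{-x}-e^{-y}|\le|x-y|(e^{-x}+e^{-y})$, and (7). The chain rule and (8) complete the proof. ∎

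### A.3 Zeros of the Limit Process

**Lemma A.4.** *For $0<\eta\le1$, we have $\mathbb E\big[(1+|M(0)|)\,\mathbf 1\{|G(0)|\le\eta\}\big]\le C\eta$.*

*Proof.* Write $Y=Y^{(0)}$, $A=A^{(0)}$ and $Z_t=K\int_t^\infty Y_r^Ke^{-(A_r-A_t)}dr$. By uniqueness, $(Y_t,Z_t)$ is a function of the increments of $L$ after time $t$, and it has the law of $(G(0),M(0))$. For $t\le1$, (6), integration by parts and (7) give
$$|Z_t|\le4R_1\int_t^\infty(1+r)e^{-(A_r-A_t)}dA_r\le CR_1R_2.$$
This bound is integrable by Hölder's inequality.

Reverse time on $[0,1]$, taking right-continuous versions. The reversed pair satisfies
$$d\hat Y=-\hat Y^Kdt+d\hat L,\qquad d\hat Z=K\hat Y^{K-1}(\hat Y-\hat Z)\,dt,$$
where $\hat L$ has the law of $-L$ and is independent of the initial pair. Let $\mathcal A$ be the generator of $\hat L$, and let $g(z)=\sqrt{1+z^2}$. For $F\in C_c^\infty$, Itô's formula and stationarity yield
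$$\mathbb E\Big[g(Z_0)\big(\mathcal AF(Y_0)-Y_0^KF'(Y_0)\big)+Kg'(Z_0)F(Y_0)Y_0^{K-1}(Y_0-Z_0)\Big]=0.\tag{9}$$
The stochastic integral has mean zero because the square root of its predictable bracket is at most $C_F\sup_{t\le1}g(Z_t)$, which is integrable.

We now choose $F$. Take a smooth $\psi_1$ with $\mathbf 1_{[-1,1]}\le\psi_1\le\mathbf 1_{[-2,2]}$, and set $\psi=\psi_1(\cdot/\eta)$. Let $q_t$ be the density of $\hat L_t$, and put
$$\phi(y)=\int_0^\infty e^{-t}\int\psi(y+z)q_t(z)\,dz\,dt.$$
Then $\mathcal A\phi=\phi-\psi$. Fourier inversion and scaling give $q_t(z)+|(zq_t(z))'|\le Ct^{-1/\alpha}$. Also
$$y\int\psi'(y+z)q_t(z)\,dz=\int(y+z)\psi'(y+z)q_t(z)\,dz+\int\psi(y+z)(zq_t(z))'\,dz.$$
Since $\alpha>1$, it follows that $|\phi(y)|+|y\phi'(y)|\le C\eta$ for all $y$.

Let $F=\zeta\phi$, where $\zeta\in C_c^\infty$ is fixed and equals $1$ on $[-2,2]$. Then
$$\mathcal AF=\zeta\mathcal A\phi+\phi\mathcal A\zeta+\Xi.$$
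For $\alpha=2$, the term $\Xi$ is a multiple of $\zeta'\phi'$, hence $O(\eta)$. For $\alpha<2$, $\Xi(y)$ is the integral of $(\zeta(y+z)-\zeta(y))(\phi(y+z)-\phi(y))$ against the Lévy measure. The integrand is always $O(\eta)$. For $|z|\le1/2$ it vanishes unless $|y|\ge3/2$, and it is then $O(\eta z^2)$. Thus $\mathcal AF=-\psi+O(\eta)$ uniformly.

Since $F$ has a fixed compact support and $|F|+|yF'|\le C\eta$, equation (9) gives $\mathbb E[g(Z_0)\psi(Y_0)]\le C\eta\,\mathbb Eg(Z_0)$. ∎

**Lemma A.5.** *There is $q>0$ such that, almost surely, for all large $s$,*
$$|Y_t^{(s)}|\le Cs(1+t)\quad(t\ge0),\qquad\int_{r/4}^r(Y_t^{(s)})^{K-1}dt\ge cr\quad(r\ge Cs),\tag{10}$$
$$|G(s)|+|G'(s)|\ge s^{-q}.\tag{11}$$

*Proof.* Both $R_1$ and $R_2$ are integrable. By Borel–Cantelli, $R_1[L^{(j)}]\le j$ and $R_2[L^{(j)}]\le j$ for all large integers $j$. For $s\in[j-1,j]$, (6) and (8) then give (10). Moreover, $G'$ is $j^{q_0}$-Lipschitz on $[j-1,j]$, for a constant $q_0$.

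Put $\eta=j^{-q_0-2}$, and take a grid in $[j-1,j]$ with $O(1/\eta)$ points and mesh at most $\eta$. If $|G|+|G'|\le\eta^2$ somewhere in this interval, then $|G|\le3j^{q_0}\eta^2$ at some grid point. By Lemma A.4, the latter event has probability at most $Cj^{q_0}\eta=Cj^{-2}$. Borel–Cantelli gives (11). ∎

*Proof of Theorem 2.1(1).* The probability of a multiple zero in $[j-1,j]$ does not depend on $j$, and by (11) it tends to zero. So all zeros are simple. By Lemma A.4, $G(0)G(1)\ne0$ almost surely. The number of zeros in $(0,1]$ is therefore
$$\lim_{\eta\downarrow0}\frac1{2\eta}\int_0^1|G'(s)|\,\mathbf 1\{|G(s)|\le\eta\}\,ds.$$
Fatou's lemma and Lemma A.4 give
$$\kappa\le\liminf_{\eta\downarrow0}\frac1{2\eta}\mathbb E\big[|G'(0)|\,\mathbf 1\{|G(0)|\le\eta\}\big]<\infty.\tag{12}$$

Suppose that $\kappa=0$. By ergodicity $G$ has a deterministic sign, and $Y_t=Y^{(0)}_t$ has that sign for almost every $t$. But $\int_0^1Y_t^Kdt=Y_1-Y_0-L_1$ has mean zero, a contradiction.

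Finally, $Y^\lambda[cL]=cY^{\lambda c^{K-1}}[L]$ for $c>0$. Multiplying $L$ by a positive constant thus only translates the zeros of $G$, and does not change $\kappa$. ∎

## B Switching Near a Smooth Maximum

We use the coupling of Lemma A.1 and work on an event of probability one. Throughout, $s$ is sufficiently large. Implied constants may be random, but they do not depend on $s$ or $k$.

### B.1 Rescaling

Set
$$\varepsilon=a^{-1/K}e^{-s},\qquad\ell=e^{\chi s},\qquad h=\ell^\alpha,\qquad\rho=\varepsilon\ell.$$
We regard $x_k=x_k^\varepsilon$, $N=N^\varepsilon$ and $\sigma$ as functions of $s$. Since $\chi<1$, we can fix $\gamma>0$ such that $\theta=e^{-2\gamma s}$ satisfies
$$\ell^{-1}+\rho+h^{-\gamma_0}=O(\theta^2).$$

With $z_k=x_k/\rho$ and $\beta(z)=-f'(\rho z)/(a\rho^K)$, the recursion (1) becomes
$$z_{k+1}=z_k+h^{-1}\beta(z_k)+\ell^{-1}\xi_{k+1},\qquad z_0=y_0/\ell=o(\theta).$$
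By [F], for $|z|\le\delta/\rho$,
$$|\beta(z)-z^K|\le C\rho|z|^{K+1},\qquad|\beta'(z)-Kz^{K-1}|\le C\rho|z|^K,\qquad\beta'(z)\ge cz^{K-1}.\tag{13}$$

Let $n^*=\lceil8s^2h\rceil$ and $w_k=Y^{(s)}_{k/h}$. By (8), $w_k=\ell^{-1}Y_k^\lambda$ with $\lambda=e^{-Ks}$, so $w_k$ is continuous in $s$. By (10), $w_k=O(s^C)$ for $k\le n^*$. Equation (2) and the strong law of large numbers give
$$\int_0^{n^*/h}|Y_t^{(s)}-w_{\lfloor th\rfloor}|\,dt\le\frac1h\int_0^{n^*/h}|Y^{(s)}_t|^Kdt+\frac1{h\ell}\sum_{k<n^*}\sup_{0\le t\le1}|L_{k+t}-L_k|=O\Big(\frac{s^C}\ell\Big).\tag{14}$$

Define
$$e_k=w_0+h^{-1}\sum_{i<k}\beta(w_i)+\ell^{-1}S_k-w_k.$$
By (2), (13), (14) and Lemma A.1, $\max_{k\le n^*}|e_k|=O(s^C\theta^2)=o(\theta)$. The difference $\Delta_k=z_k-w_k-e_k$ satisfies
$$\Delta_{k+1}=\Delta_k+h^{-1}\big(\beta(z_k)-\beta(w_k)\big).\tag{15}$$

### B.2 Leaving or Following the Separatrix

**Lemma B.1.** *If $m\le\min(N,2s^2h)$ and $\pm(z_m-w_m)>\theta$, then $N\le n^*$ and $\sigma=\pm1$.*

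*Proof.* Take the plus sign, so that $\Delta_m\ge\theta/2$. If $k<N\wedge n^*$ and $\Delta_k\ge\theta/2$, then $z_k-w_k\ge\Delta_k/2$. By (5), (13) and (15),
$$\Delta_{k+1}\ge\big(1+ch^{-1}w_k^{K-1}\big)\Delta_k.$$
By induction, $z_k>w_k>-\delta/\rho$ for $m\le k\le N\wedge n^*$. So there is no exit to the left by time $n^*$.

If $N>n^*$, then (14) and (10) with $r=8s^2$ give $\Delta_{n^*}\ge\frac12\theta e^{cs^2}$. This contradicts $|z_{n^*}|\le\delta/\rho$. ∎

**Lemma B.2.** *Let $J$ be an interval of values of $s$, and let $n$ be an integer. Suppose that, on $J$,*
$$s^2h\le n\le2s^2h,\qquad\max_{k\le n}|z_k-w_k|\le2\theta.$$
*Then $M$ does not vanish on $J$, and $-\sigma\operatorname{sgn}M$ is nondecreasing on $J$.*

*Proof.* On $J$ we have $N>n$ and $|G|=|w_0|\le3\theta$. By (11) and Lemma A.3, $|M|\ge s^{-q}/2$. We treat $M<0$; the other case is symmetric.

*Step 1: the derivative at time $n$.* Let
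$$u_k=\ell^{-1}\partial_s(x_k/\varepsilon)=z_k+\rho^{-1}\partial_sx_k.$$
Divide (1) by $\varepsilon$ and differentiate. The noise disappears, and for $k<N$ we get
$$u_{k+1}=u_k+h^{-1}\beta'(z_k)(u_k-z_k),\qquad u_0=0.\tag{16}$$
Put $\Pi_k=\prod_{i<k}(1+h^{-1}\beta'(z_i))$. By the hypothesis, (13) and (14),
$$\ln\Pi_k=A^{(s)}_{k/h}+O(s^C\theta),\qquad k\le n.$$
Solving (16) and using the same estimates,
$$\frac{u_n}{\Pi_n}=-\frac1h\sum_{k<n}\frac{\beta'(z_k)z_k}{\Pi_{k+1}}=-K\int_0^{n/h}(Y_t^{(s)})^Ke^{-A_t^{(s)}}dt+O(s^C\theta)=-M(s)+O(s^C\theta).\tag{17}$$
In the last step, the tail of the integral is $O(e^{-cs^2})$ by (10). Also $\Pi_n\ge e^{cs^2}$. Hence $u_n\ge\frac14s^{-q}e^{cs^2}>\delta/\rho$.

*Step 2: all later times.* For $k<N$ we have $\beta'(z_k)\ge0$ and $|z_k|\le\delta/\rho$. So (16) preserves the inequality $u_k>\delta/\rho$, whatever values the noise takes. Thus
$$\partial_sx_k=\rho u_k-x_k>\delta-x_k\qquad\text{for all }n\le k\le N.\tag{18}$$

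*Step 3: ordering of the exits.* Let $\sigma_k=\sigma\mathbf 1\{N\le k\}$. We show by induction on $k\ge n$ that $\sigma_k$ is nondecreasing on $J$. We have $\sigma_n=0$.

If $\sigma_k$ is nondecreasing, then $\{\sigma_k=0\}=\{N>k\}$ is an interval. On it $x_{k+1}$ is $C^1$, and by (18) it can cross the levels $\pm\delta$ only upward. So $\sigma_{k+1}$ is nondecreasing on this interval. It equals $-1$ to the left of the interval and $+1$ to the right, so it is nondecreasing on $J$. Letting $k\to\infty$ proves the lemma. ∎

### B.3 Proof of Theorem 2.1(2)–(4)

On the set $\{s:|G(s)|\le2\theta\}$, (11) gives
$$(G/\theta)'=(1+o(1))M/\theta,\qquad|M|\ge s^{-q}/2.$$
So, beyond some point, this set is a union of disjoint closed intervals $J_i$, on each of which $G/\theta$ moves monotonically from $\mp2$ to $\pm2$. Each $J_i$ contains exactly one zero $s_i$ of $G$, and has length $O(s_i^qe^{-2\gamma s_i})=O(e^{-\gamma s_i})$. By part (1), there are infinitely many $J_i$, and $s_i\to\infty$.

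Lemma B.1 with $m=0$ gives
$$\sigma=-\operatorname{sgn}G(s)\qquad\text{whenever }|G(s)|\ge2\theta.\tag{19}$$
It remains to show that $\sigma$ switches exactly once in each $J_i$. Fix $s_*\in J_i$ and an integer $n$ such that $s^2h<n<2s^2h$ at $s=s_*$. There are two cases.

- At $s_*$ there is a first $m\le n$ with $|z_m-w_m|>\theta$. Then $|z_k|<\delta/\rho$ for $k<m$. These strict inequalities persist near $s_*$, so $\sigma$ is constant near $s_*$ by Lemma B.1.
- There is no such $m$. Then the hypothesis of Lemma B.2 holds near $s_*$.

The sign of $M$ is constant on $J_i$. In both cases $-\sigma\operatorname{sgn}M$ is nondecreasing near $s_*$, so it is nondecreasing on all of $J_i$. By (19), $\sigma$ takes opposite nonzero values at the endpoints.

For each fixed $\varepsilon$ we have $N^\varepsilon<\infty$ almost surely. Indeed, $\mathbb P(\pm\xi_1>c)>0$ for some $c>0$, and a long enough run of such steps forces an exit from any point with $0\le\pm x\le\delta$. So, almost surely, $\sigma\ne0$ at all rational $s$. By monotonicity, $\sigma$ has a single transition point in $J_i$.

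Let $\varepsilon_i$ be the corresponding step size, and drop the first index if needed to fix the parity. This proves (2) and (3). By the ergodic theorem, the number of zeros of $G$ in $(0,s]$ is $(\kappa+o(1))s$ almost surely, which proves (4). ∎

## C The Switching Rate

*Proof of Theorem 2.3.* We may take $L$ to be a standard Brownian motion. Here $\chi=K/(K+1)$.

*Step 1: the law of $(G(0),G'(0))$.* As in Lemma A.4, the time reversal of $Y^{(0)}$ on any finite interval is a stationary solution of the equation for $X$. The diffusion $X$ has the unique invariant density $p$ and is reversible. So $Y^{(0)}$ has the law of $X$ started from $p$.

Put $A_t=K\int_0^tX_r^{K-1}dr$ and $I_t=\int_0^te^{-A_r}dW_r$. The time reversal of $X$ on a unit interval solves (2) with $\lambda=1$. Hence $A_n$ dominates a sum of $n$ independent copies of $\Phi_0$, which do not depend on $X_0$. It follows that $I_\infty$ exists in $L^2$. By dominated convergence, it is $L^2$-continuous in the starting point.

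Itô's formula gives
$$X_0+I_t=X_te^{-A_t}+(K+1)\int_0^tX_r^Ke^{-A_r}dr.\tag{20}$$
Let $t\to\infty$, and use (6) and $G'=M-\chi G$. We find that $(G(0),G'(0))$ has the law of $(X_0,\chi I_\infty)$, where $X_0$ has density $p$.

*Step 2: formula (3).* By (12) and continuity, $\kappa_K\le\chi p(0)\mathbb E_0|I_\infty|$.

For the converse, note that $\kappa_Kt\ge\mathbb P(G(0)G(t)<0)$. The variable $B$ of Lemma A.3 has all moments. So, as $t\downarrow0$,
$$|G(t)-G(0)-tG'(0)|\le t^{3/2}$$
outside an event of probability $o(t)$. Conditioning on $G(0)=tv$, we get
$$\kappa_K\ge\int p(tv)\,\mathbb P_{tv}\big(vI_\infty<0,\ |v|<\chi|I_\infty|-\sqrt t\,\big)\,dv-o(1).$$
By Fatou's lemma, the lower limit of the right side is at least $\chi p(0)\mathbb E_0|I_\infty|$. This proves (3).

For $K=1$ we have $p(0)=\pi^{-1/2}$ and $I_\infty\sim\mathcal N(0,1/2)$. Hence $\kappa_1=1/(2\pi)$.

*Step 3: the upper bound.* The diffusion $X$ is recurrent. Using (20) along zeros of $X$ tending to infinity, we obtain under $\mathbb P_0$
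$$|I_\infty|\le(K+1)\int_0^\infty|X_t|^Ke^{-A_t}dt.$$
The function $m(y)=|y|+p(y)^{-1}\int_{|y|}^\infty p$ satisfies $m'=2y^K(m-|y|)$. So it is $C^2$, and
$$\tfrac12m''-y^Km'-Ky^{K-1}m=-(K+1)|y|^K.$$
Therefore $m(X_t)e^{-A_t}+(K+1)\int_0^t|X_r|^Ke^{-A_r}dr$ is a nonnegative local martingale. Hence $\mathbb E_0|I_\infty|\le m(0)=1/(2p(0))$, and $\kappa_K\le\chi/2$.

*Step 4: the lower bound.* Let $\tau$ be the exit time of $X$ from $(-b,b)$. The process $e^{-A_t}/p(X_t)$ is a local martingale, bounded up to $\tau$. So $\mathbb E_0e^{-A_\tau}=p(b)/p(0)$.

Multiply (20) at $t=\tau$ by $\operatorname{sgn}X_\tau$ and take expectations. The function $y\mapsto\mathbb E_y\operatorname{sgn}X_\tau$ has the sign of $y$. By the Markov property, the integral term therefore contributes a nonnegative amount. Thus
$$\mathbb E_0|I_\infty|\ge\mathbb E_0|I_\tau|\ge\mathbb E_0[I_\tau\operatorname{sgn}X_\tau]\ge\frac{b\,p(b)}{p(0)}.$$
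For $b=2^{-\nu}$ we have $b\,p(b)=(\nu/e)^\nu/(2\Gamma(1+\nu))$, which gives (4).

The logarithmic derivative of $(\nu/e)^\nu/\Gamma(1+\nu)$ in $\nu$ is $\ln\nu-\Gamma'(1+\nu)/\Gamma(1+\nu)<0$. So the lower bound in (4) increases with $K$. It exceeds $0.227>1/(2\pi)$ at $K=3$, and it tends to $1/2$. ∎

*Proof of Corollary 2.4.* The first claim is Theorem 2.1(4) with $\kappa=1/(2\pi)$.

For $K=1$ we have $Y_0^\lambda=-\int_0^\infty e^{-\lambda t}dL_t$. So $G$ is a centered Gaussian process with correlation $1/\cosh(t/2)$ at lag $t$. With probability tending to one, (19) applies at both $\varepsilon$ and $r\varepsilon$, and the switches between them correspond exactly to the zeros of $G$. By stationarity, the two limits equal
$$\mathbb P\big(G(0)G(\ln r)<0\big)\qquad\text{and}\qquad\mathbb P\big(G\text{ has no zero in }[0,\ln r]\big).$$
The first is $\pi^{-1}$ times the arccosine of the correlation $2\sqrt r/(1+r)$.

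For the second, consider a power series in $z$ with i.i.d. standard Gaussian coefficients. FitzGerald, Tribe and Zaboronski (2022) show that it has no zero in $[-1+2\eta,1-2\eta]$ with probability asymptotic to $C_*\eta^{3/8}$ as $\eta\downarrow0$. Normalize the series to unit variance and put $z=\tanh(s/2)$. This gives the correlation function of $G$, on an interval of length $2\ln(1/\eta)+o(1)$. The claim follows. ∎

## D Switching Near a Saddle

Let $\mu$ be the smaller of $a$ and the least eigenvalue of $Q$.

**Lemma D.1.** *Suppose that $\varepsilon Q\le\mathrm{Id}$, $v_0^\perp=0$, and*
$$v_{k+1}=v_k+\varepsilon(H+E_k)v_k+\varepsilon b_k,\qquad\|E_k\|\le\mu/4,\qquad\|b_k\|\le\mu r_k/4,$$
*where $r_k>0$ is nondecreasing. Then $|v_k^\perp|\le\frac12\max(|v_k^\parallel|,r_k)$ for all $k$. If $|v_k^\parallel|\ge r_k$, then $v^\parallel_{k+1}/v_k^\parallel\ge1+\varepsilon\mu/2$.*

*Proof.* Let $V_k=\max(|v_k^\parallel|,r_k)$, and assume $|v_k^\perp|\le V_k/2$. Then $\|E_kv_k+b_k\|\le\mu V_k/2$. This gives the growth claim, and hence $V_{k+1}\ge V_k$. It also gives
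$$|v_{k+1}^\perp|\le(1-\varepsilon\mu)V_k/2+\varepsilon\mu V_k/2\le V_{k+1}/2.\qquad∎$$

*Proof of Theorem 2.5.* Write $-\nabla f(x)=Hx+g(x)$. Multiply $g$ by a smooth cutoff that equals $1$ for $\|x\|\le\delta$ and $0$ for $\|x\|\ge2\delta$. The new $g$ is bounded and satisfies $\|g(x)\|\le C\|x\|^2$ and $\|Dg(x)\|\le C\min(\delta,\|x\|)$. Take $\delta$ so small that $\|Dg\|\le\mu/4$.

For the modified recursion, let $\tilde N$ be the first $k$ with $|x_k^\parallel|>\delta$, and let $\tilde\sigma$ be the sign of $x^\parallel_{\tilde N}$, or $0$ if $\tilde N=\infty$. The two recursions agree up to time $N$, so $\sigma\in\{\tilde\sigma,0\}$.

We use the notation of Appendix B with $K=1$, $\alpha=2$ and $\beta(z)=z$, and couple $L$ with $(\xi_k^\parallel)$. Then $h=1/(a\varepsilon)$. We verify Lemmas B.1 and B.2 for $z^\parallel$, $\tilde N$ and $\tilde\sigma$.

*Lemma B.1.* Define $w_0^\perp=0$ and $w_{k+1}^\perp=(\mathrm{Id}-\varepsilon Q)w_k^\perp+\ell^{-1}\xi_{k+1}^\perp$. Summation by parts and the law of the iterated logarithm give $w_k^\perp=O(s^C)$ for $k\le n^*$.

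Put $\bar w_k=(w_k+e_k,w_k^\perp)$. For $k\le n^*$, the difference $z_k-\bar w_k$ satisfies Lemma D.1 with
$$b_k=(ae_k,0)+\rho^{-1}g(\rho\bar w_k)=o(\theta),\qquad r_k=\theta/2.$$
A deviation $\pm(z_m^\parallel-w_m)>\theta$ with $m\le\min(\tilde N,2s^2h)$ therefore keeps its sign, and grows by a factor $e^{cs^2}$ by time $n^*$. Hence $\tilde N\le n^*$ and $\tilde\sigma=\pm1$. Lemma D.1 also gives $|x_k^\perp|\le\delta/2+o(1)$ for $k<\tilde N$. So $\sigma=\tilde\sigma$ in this case.

*Lemma B.2.* Under its hypothesis, the same application of Lemma D.1 gives $\|z_k\|=O(s^C)$ for $k\le n$. Hence $\|Dg(x_k)\|=O(\rho s^C)$. The vector $u_k=z_k+\rho^{-1}\partial_sx_k$ satisfies
$$u_{k+1}=u_k+\varepsilon\big(H+Dg(x_k)\big)(u_k-z_k),\qquad u_0=0.$$
Here $\|\mathrm{Id}+\varepsilon H\|=1+\varepsilon a$, $\Pi_k=(1+\varepsilon a)^k$ and $\varepsilon n=O(s^2)$. Gronwall's inequality gives $\|u_k\|/\Pi_k=O(s^C)$ for $k\le n$. The terms containing $Dg$ thus contribute $O(\rho s^C)$ to $u_n^\parallel/\Pi_n$, and (17) holds for $u_n^\parallel$.

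Consequently $v_k=\partial_sx_k$ satisfies $-v_n^\parallel\operatorname{sgn}M\ge e^{cs^2}$. We also have $v_0=0$ and
$$v_{k+1}=v_k+\varepsilon\big(H+Dg(x_k)\big)v_k-\varepsilon\big(Hx_k+g(x_k)+\xi_{k+1}\big).$$
Almost surely $\|\xi_k\|=O(k)$. Since $g$ is bounded and $\mathrm{Id}-\varepsilon Q$ is a contraction with factor $1-\varepsilon\mu$, we get $|x_k^\perp|=O(1+k)$ uniformly in $\varepsilon$. So Lemma D.1 applies up to time $\tilde N$, with $r_k=C(1+k)$ for a random $C$.

Now $|v_n^\parallel|\ge r_n$, and $r_{k+1}/r_k\le1+\varepsilon\mu/2$ for $k\ge n$. Therefore
$$-\operatorname{sgn}(M)\,\partial_sx_k^\parallel\ge r_k\qquad\text{for all }n\le k\le\tilde N.\tag{21}$$
This replaces (18), and Step 3 of Lemma B.2 applies unchanged.

*Conclusion.* The argument of Section B.3 shows that $\tilde\sigma$ is monotone on each $J_i$, and that $\sigma=\tilde\sigma=-\operatorname{sgn}G$ outside their interiors. The function $\tilde\sigma$ cannot vanish on a nondegenerate interval. Otherwise (21) would hold on a subinterval for all $k\ge n$, with $r_k\to\infty$ and $|x_k^\parallel|\le\delta$, which is impossible.

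Hence $\tilde\sigma$ has exactly one transition point in each $J_i$. Let $\varepsilon_i$ be the corresponding step sizes, indexed with the appropriate parity. Since $\sigma\in\{\tilde\sigma,0\}$ and the zeros of $G$ have density $1/(2\pi)$, the theorem follows. ∎
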